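# A Randomized Infeasible-Interior-Point Method for Semidefinite Programs with $O(n)$ Constraints Using $\tilde O(n^{\omega+1})$ Operations per Digit

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present a randomized infeasible-interior-point algorithm for semidefinite programs with $n\times n$ matrices and $m$ constraints. Each set of matrix factors is reused in a long sequence of sampled steps, which together halve the residuals and the bound on the gap. We assume that an optimal pair with zero gap exists and that a bound on its norm is known. In exact real arithmetic, with symmetric eigendecompositions charged at the cost of matrix multiplication, the expected work per digit is $\tilde O(mn^\omega+m^{\omega-1}n^2+n^{\omega+1}+m^2n)$. For $m=\Theta(n)$ this is $\tilde O(n^{\omega+1})$, the cost of one Newton step computed with square matrix products. The result holds for every multiplication exponent $\omega\in[2,3]$.

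## 1 Introduction

The subject of this paper is semidefinite programming (SDP), written as the complementarity problem

$$\langle A_i,X\rangle=b_i\ \ (i=1,\dots,m),\qquad \sum_i y_iA_i+S=C,\qquad X,S\succeq0,\qquad \langle X,S\rangle=0. \tag{1}$$

All matrices lie in the space $\mathbb S$ of real symmetric matrices of order $n\ge2$, and the $A_i$ are linearly independent.

Suppose that matrices of order $n$ can be multiplied in $\tilde O(n^\omega)$ operations, where $\tilde O$ hides powers of $\log n$. For dense data, forming and factoring the Newton matrix $[\operatorname{tr}(S^{-1}A_iS^{-1}A_j)]$ with square products takes $\tilde O(\mathcal C)$ operations, where

$$\mathcal C=mn^\omega+m^{\omega-1}n^2 .$$

A classical short-step method pays this price $O(\sqrt n)$ times per digit.

Wright and Zhang [21] studied how much can be gained by reusing a factorization. In their method for linear complementarity problems, each Newton step is followed by a procedure, **improve**, that works with the old factors. This raises the local order of convergence but leaves the global bound unchanged. We ask whether reuse can bring the *entire* cost of a digit down to about that of one Newton step.

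For linear programming this is possible [8, 24]. For SDP there is a further obstacle, because a step with old factors is itself expensive. It reads all $mn^2$ data entries, so $\sqrt n$ such steps cost $n^{3.5}$ when $m=n$. This term dominates the bound $\tilde O(\sqrt n(mn^2+m^\omega+n^\omega))$ of Jiang, Kathuria, Lee, Padmanabhan and Song [10]. A recent preprint [25] goes below $n^{3.5}$ by sharing work among the iterations of a short-step method.

Our version of **improve** takes $\tilde O(n)$ first-order steps. When $m=O(n)$, each step reads on average only a fraction $\tilde O(1/n)$ of the factored data. The cost per digit is then $\tilde O(n^{\omega+1})$, under the assumptions stated in the abstract (Theorem 5.3). This is $O(n^{3.372})$ with the exponent of [4], and $n^{3.25+o(1)}$ with the exponent announced in [17]. For $\omega=2$ and $m=\Theta(n)$, it is nearly linear in the input size.

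Section 2 states the algorithm, and Section 3 analyzes its outer loop. Section 4 treats the sampling routines, and Section 5 proves the complexity bound. Related work is discussed further in Section 6.

We count exact operations on real numbers, including scalar exponentials, square roots and random draws. As in [9, 10], a symmetric eigendecomposition of order $n$ is charged $\tilde O(n^\omega)$. No claim is made about bit complexity.

The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A pair $Z=(X,S)$ is identified with a block-diagonal matrix of order $2n$, and the blocks of another pair $E$ are written $E',E''$. We set $J(X,S)=(S,X)$ and $\operatorname{gap}(Z)=\langle X,S\rangle$.

## 2 The Algorithm

A *plane* is a set $\mathcal F=Z^b+\mathcal V^\perp\times\mathcal V$, where $\mathcal V$ is a subspace of $\mathbb S$. By orthogonality,

$$\langle Z,J\tilde Z\rangle=\operatorname{gap}(Z)+\operatorname{gap}(\tilde Z)\qquad\text{for all } Z,\tilde Z\in\mathcal F. \tag{2}$$

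In particular, the gap is an affine function on a plane. Given $\xi>0$, let $\mathcal F_\nu$ be the plane of pairs that satisfy, for some $y$,

$$\langle A_i,X\rangle-b_i=\nu(\xi\operatorname{tr}A_i-b_i)\ \ (i=1,\dots,m),\qquad \sum_iy_iA_i+S-C=\nu(\xi I-C). \tag{3}$$

The main loop uses $\nu_k=2^{-k}$ and $\mu_k=\nu_k\xi^2$.

> **Given** $\xi>0$ and $\epsilon\in(0,1)$, set $Z^0=(\xi I,\xi I)$ and $K=\lceil\log_2(1/\epsilon)\rceil$;
>
> **for** $k=0,\dots,K-1$
> - set $G=(S^k)^{1/2}$;
> - let $\mathcal F$ be the image of $\mathcal F_{\nu_{k+1}}$ under $(X,S)\mapsto(GXG/\mu_{k+1},\,G^{-1}SG^{-1})$;
> - **repeat** $\hat Z\leftarrow$ **improve**$(\mathcal F)$ **until** (4) holds;
> - let $Z^{k+1}$ be the preimage of $\hat Z$;
>
> **end for.**

The acceptance test is

$$\hat S\succ0,\qquad \hat X\succeq\hat S^{-1},\qquad\operatorname{gap}(\hat Z)\le2n. \tag{4}$$

The subspace $\mathcal V$ of the scaled plane is spanned by the matrices $G^{-1}A_iG^{-1}$, whose Gram matrix is the Newton matrix at $S^k$. In $\tilde O(\mathcal C)$ operations we therefore obtain an orthonormal basis $B_1,\dots,B_m$ of $\mathcal V$ and a point $Z^b\in\mathcal F$.

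Write $\mathcal BD=(\langle B_i,D\rangle)_{i=1}^m$, applied blockwise to pairs. Then $P=\mathcal B^*\mathcal B$ is the orthogonal projector onto $\mathcal V$. The residual of a pair is

$$R(Z)=\big(P(X-X^b),\ S-S^b-P(S-S^b)\big).$$

We cannot afford to apply $\mathcal B$ or $\mathcal B^*$ at every inner step. They are replaced by the two routines below, which are constructed in Section 4. The first has a *backward* error that is small in two norms at once.

**Lemma 2.1** *Let $r$ be a positive integer, polynomially bounded in $n$. After $\tilde O(\mathcal C)$ operations of preprocessing, a routine* **estimate**$_r$ *and a linear map $\Psi_r$ are available with the following properties. Given $D\in\mathbb S$, the routine returns a random matrix $\hat D$ and the vector $\mathcal B\hat D$ in $\tilde O(n^\omega+rm(m+n))$ expected operations. The matrix $E=\Psi_r(\hat D-D)$ satisfies*

$$\mathcal B\hat D=\mathcal B(D+E),\qquad \mathbb E E=0,\qquad \mathbb E\|E\|_F^2\le\frac{\|D\|_F^2}{r},\qquad\mathbb E\|E\|^2\le\frac{\|D\|_F^2}{r^2}. \tag{5}$$

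*One application of $\Psi_r$ costs $\tilde O(\mathcal C)$.*

If the routine is applied to both blocks of a pair, then (5) holds for the pair.

**Lemma 2.2** *Let $Q$ be a pair with rows $Q_a$, and suppose that numbers $w_a\in[\|Q_a\|^2,3\|Q_a\|^2]$ are known. There is a routine* **sparsify** *that reads $O(n+\|Q\|_F^2)$ entries of $Q$ in expectation, performs $O(n^2)$ other operations, and returns $Q+N$. Here $\mathbb EN=0$, and for every fixed pair $M$,*

$$\mathbb E\operatorname{tr}e^{M+sN}\le e^{s^2n}\operatorname{tr}e^M\qquad\text{whenever } |s|\le1/n. \tag{6}$$

The inner procedure uses the parameters

$$\delta=10^{-4},\qquad\Theta=1000n,\qquad\eta=\frac{\delta^3}{40\Theta},\qquad T=2^q,\qquad\kappa=q+1 .$$

Here $T$ is the least power of two above $C_0n\log^2n$, and $C_0$ is a sufficiently large absolute constant. For the levels $j=0,\dots,q$ we set

$$\alpha_j=2^{-j-1}\ (j<q),\qquad\alpha_q=2^{-q},\qquad d_j=2^{\max(j-1,0)},\qquad r_j=\kappa2^j,$$

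so that $\sum_j\alpha_j=1$. Finally, let

$$\varphi(L)=\Theta\log(1+\operatorname{tr}e^L),\qquad g(Z)=(Z+\tfrac\delta4I)^{-1}+\delta I .$$

The gradient $\nabla\varphi(L)=\Theta e^L/(1+\operatorname{tr}e^L)$ is positive definite and has trace less than $\Theta$.

> **improve**$(\mathcal F)$
>
> Set $L_s=0$ for $s\le0$;
>
> **for** $t=0,\dots,T-1$
> 1. For $j=0,\dots,q$, put $t_j=2^j\lfloor t/2^j\rfloor$. Let $L_{t,j}$ be the mean of $L_s$ over $t_j-2^j<s\le t_j$, and let $W_{t,j}=\nabla\varphi(L_{t,j})$.
> 2. Set $H_t=\sum_j\alpha_jL_{t,j}$, $\ M_t=H_t-\eta JW_{t,0}$, and $Z_t=W_{t,-1}=\nabla\varphi(M_t)$.
> 3. For $j=0,\dots,q$, put $D_{t,j}=W_{t,j-1}-W_{t,j}$. If $d_j$ divides $t$, draw $\hat D_{t,j}$ by **estimate**$_{r_j}$. Otherwise keep the previous draw.
> 4. Set $(h',h'')=\mathcal B(W_{t,q}-Z^b)+\sum_j\mathcal B\hat D_{t,j}$. Define, without forming it, $Q_t=(\mathrm{Id}-2J)(\mathcal B^*h',\ S_t-S^b-\mathcal B^*h'')$.
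> 5. Obtain $Q_t+N_t$ by **sparsify**, and set $L_{t+1}=H_t-\eta\,(JZ_t+Q_t+N_t-g(Z_t))$.
>
> **end for**
>
> **return** $\hat Z=\bar Z+\frac12J\bar Q+(\bar E'+\frac12\bar E'',\,0)$.

A bar denotes the mean over $t=0,\dots,T-1$. The pair $E_t=\sum_jE_{t,j}$ collects the errors $E_{t,j}=\Psi_{r_j}(\hat D_{t,j}-D_{t,j})$. Only its mean is computed, which by linearity takes one application of each $\Psi_{r_j}$ per block. Section 5 explains how the numbers $w_a$ are obtained and imposes an operation limit on each call.

The pair $W_{t,q}=\nabla\varphi(0)$ is constant. Both $W_{t,j-1}$ and $D_{t,j}$ are constant between successive draws at level $j$. Since the differences $D_{t,j}$ telescope, (5) gives

$$Q_t=(\mathrm{Id}-2J)\big(R_t+(PE_t',-PE_t'')\big),\qquad R_t=R(Z_t). \tag{7}$$

## 3 Global Convergence

We make one assumption on the problem.

**Assumption 1** Problem (1) has a solution $Z^\circ=(X^\circ,S^\circ)$ with $Z^\circ\preceq\xi I$.

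We call a plane *well scaled* if it contains a pair $Z^c$ with

$$Z^c\succeq\tfrac12I,\qquad\operatorname{gap}(Z^c)\le3n. \tag{8}$$

The algorithm does not need to know $Z^c$. We show in Lemma 4.2 that the output of **improve**$(\mathcal F)$ always lies in $\mathcal F$.

**Theorem 3.1** *Under Assumption 1, every iterate satisfies*

$$Z^k\in\mathcal F_{\nu_k},\qquad S^k\succ0,\qquad X^k\succeq\mu_k(S^k)^{-1},\qquad\operatorname{gap}(Z^k)\le2n\mu_k, \tag{9}$$

*and every plane passed to* **improve** *is well scaled.*

*Proof.* The relations (9) are clear for $k=0$. For later iterates they follow from (4) by undoing the scaling.

Let $Z^d=(1-\nu_k)Z^\circ+\nu_kZ^0$. Then $Z^d\in\mathcal F_{\nu_k}$, $Z^d\succeq Z^\circ$, and

$$\operatorname{gap}(Z^d)\le2\nu_k(1-\nu_k)n\xi^2+\nu_k^2n\xi^2\le2n\mu_k .$$

By (2), $\langle Z^k,JZ^\circ\rangle\le\langle Z^k,JZ^d\rangle\le4n\mu_k$.

The pair $\frac12(Z^k+Z^\circ)$ lies in $\mathcal F_{\nu_{k+1}}$, and its gap is at most $\frac14(2+4)n\mu_k=3n\mu_{k+1}$. The scaling divides gaps by $\mu_{k+1}$ and maps $Z^k$ to a pair $\succeq(2I,I)$. Hence the image of $\frac12(Z^k+Z^\circ)$ satisfies (8). ∎

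## 4 Technical Results

We use four known facts about symmetric matrices of order at most $2n$. In them, $C_1$ is an absolute constant.

**(F1)** [20] If $Y=\sum_aY_a$ has independent centered terms with $\|Y_a\|\le b$, then
$$(\mathbb E\|Y\|^2)^{1/2}\le C_1\big(\sqrt{\|\mathbb EY^2\|\log n}+b\log n\big).$$

**(F2)** [19, Corollary 3.3] For fixed $M$ and random $Y$, we have $\mathbb E\operatorname{tr}e^{M+Y}\le\operatorname{tr}\exp(M+\log\mathbb Ee^Y)$.

**(F3)** [12] Martingale differences $Y_a$ satisfy $\mathbb E\|\sum_aY_a\|^2\le C_1\log n\sum_a\mathbb E\|Y_a\|^2$.

**(F4)** The convex function $\varphi$ is $\Theta$-smooth in the spectral norm [16]. Consequently, its Bregman distance $\beta(L,M)=\varphi(L)-\varphi(M)-\langle\nabla\varphi(M),L-M\rangle$ satisfies

$$\frac1{2\Theta}\|\nabla\varphi(L)-\nabla\varphi(M)\|_*^2\le\beta(L,M)\le\frac\Theta2\|L-M\|^2 .$$

A centered random matrix $N$ has *covariance at most* $v$ if $\mathbb E\langle N,Y\rangle^2\le v\|Y\|_F^2$ for all $Y$. For a subspace $\mathcal M\subseteq\mathbb S$, let $\Lambda(\mathcal M)$ be the sum of the squares of the elements of an orthonormal basis. This matrix does not depend on the basis, and its trace is $\dim\mathcal M$.

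Suppose that $N$ takes values in $\mathcal M$ and has covariance at most $v$. Expanding $N$ in a basis that diagonalizes its covariance gives

$$\mathbb EN^2\preceq v\,\Lambda(\mathcal M). \tag{10}$$

Thus the projection $PN$ of a sampling error can be large in the directions where $\Lambda(\mathcal V)$ is large. The next lemma shows that, if the error avoids a few directions, it has a better representative modulo $\mathcal V^\perp$.

**Lemma 4.1** *Let $r$ be as in Lemma 2.1, and let $p=\lceil\log_4r\rceil+1$. In $\tilde O(\mathcal C)$ operations one can construct an orthogonal projector $\Pi$ on $\mathbb R^n$, with kernel of dimension at most $pr$, and a linear map $\Psi_r$ on $\{N\in\mathbb S:N=\Pi N\Pi\}$ such that*

$$\mathcal B\Psi_rN=\mathcal BN,\qquad\|\Psi_rN\|_F\le2\|N\|_F .$$

*If $N=\Pi N\Pi$ is random with covariance at most $v$, then*

$$\mathbb E\|\Psi_rN\|_F^2\le4vm,\qquad\|\mathbb E(\Psi_rN)^2\|\le25vm/r. \tag{11}$$

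*Proof.* Set $\Pi_0=I$. Given $\Pi_i$, let $\mathcal V_i=\Pi_i\mathcal V\Pi_i$. Obtain $\Pi_{i+1}$ by removing from the range of $\Pi_i$ the eigenspaces of $\Lambda(\mathcal V_i)$ with eigenvalue above $m/r$. At most $r$ dimensions are removed, because $\operatorname{tr}\Lambda(\mathcal V_i)\le m$. Put $\Pi=\Pi_p$.

Fix $i<p$, and take a singular value decomposition of the map $Y\mapsto\Pi_{i+1}Y\Pi_{i+1}$ on $\mathcal V_i$. It provides an orthonormal basis $\{U_a\}$ of $\mathcal V_i$ whose images $V_a$ are mutually orthogonal, with Frobenius norms $\sigma_a\le1$.

Let $\mathcal M_i=\operatorname{span}\{V_a:\sigma_a\ge\frac12\}$. Since $V_a^2\preceq\Pi_{i+1}U_a^2\Pi_{i+1}$, we have

$$\Lambda(\mathcal M_i)\preceq4\,\Pi_{i+1}\Lambda(\mathcal V_i)\Pi_{i+1}\preceq(4m/r)I. \tag{12}$$

Starting from $N^{(p)}=N$, define for $i=p-1,\dots,0$

$$E^{(i)}=\sum_{\sigma_a\ge1/2}\sigma_a^{-2}\langle N^{(i+1)},V_a\rangle V_a,\qquad N^{(i)}=\sum_{\sigma_a<1/2}\langle N^{(i+1)},V_a\rangle U_a ,$$

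and set $\Psi_rN=N^{(0)}+\sum_iE^{(i)}$.

Both $N^{(i+1)}$ and $E^{(i)}$ are supported on the range of $\Pi_{i+1}$. Their inner products with $U_a$ therefore equal those with $V_a$. It follows that $E^{(i)}+N^{(i)}-N^{(i+1)}$ is orthogonal to every $U_a$. This difference is supported on the range of $\Pi_i$, so it is orthogonal to $\mathcal V$. Summing over $i$ gives $\mathcal B\Psi_rN=\mathcal BN$.

The map $N^{(i+1)}\mapsto N^{(i)}$ has norm at most $\frac12$ in the Frobenius norm, and $E^{(i)}$ is the orthogonal projection of $N^{(i+1)}$ onto $\mathcal M_i$. A geometric series gives $\|\Psi_rN\|_F\le2\|N\|_F$.

For the same reasons, $E^{(i)}\in\mathcal M_i$ has covariance at most $4^{-(p-1-i)}v$, and $N^{(0)}\in\mathcal V$ has covariance at most $4^{-p}v\le v/r$. Taking traces in (10) and using Minkowski's inequality proves the first bound in (11). For a unit vector $z$, the relations (10), (12) and $\Lambda(\mathcal V)\preceq mI$ give

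$$\big(\mathbb E\|(\Psi_rN)z\|^2\big)^{1/2}\le\sqrt{vm/r}+\sum_{i<p}2^{-(p-1-i)}\cdot2\sqrt{vm/r}\le5\sqrt{vm/r},$$

which is the second bound.

Each round uses $O(m)$ products of order $n$, one Gram matrix, one change of basis, and eigendecompositions of orders at most $n$ and $m$. Since $m\le n^2$, a round costs $\tilde O(\mathcal C)$. ∎

*Proof of Lemma 2.1.* Choose an orthonormal basis of $\mathbb R^n$ adapted to the kernel and range of $\Pi$. Let $\{e_a\}$ be the corresponding orthonormal basis of $\mathbb S$, made of symmetrized matrix units. The vectors $\mathcal Be_a$ can be tabulated by $m$ congruence transformations.

Given $D\ne0$, compute its coordinates $D_a=\langle D,e_a\rangle$. Keep exactly those that involve a kernel vector; there are at most $prn$ of them. Keep every other coordinate independently with probability

$$\pi_a=\min\{1,\ \chi\,(D_a^2/\|D\|_F^2+n^{-2})\},\qquad\chi=C_2\,r(m+n)\log n,$$

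and divide it by $\pi_a$ if it is kept. The result $\hat D$ has at most $prn+2\chi$ nonzero coordinates in expectation. Each contributes $O(m)$ operations to $\mathcal B\hat D$, which gives the cost bound.

The error $N=\hat D-D=\sum_a\zeta_ae_a$ satisfies $N=\Pi N\Pi$. Its coefficients are independent and centered, and $\zeta_a=0$ if $\pi_a=1$. Otherwise,

$$\mathbb E\zeta_a^2\le\frac{D_a^2}{\pi_a}\le\frac{\|D\|_F^2}{\chi},\qquad|\zeta_a|\le\frac{|D_a|}{\pi_a}\le\frac{n\|D\|_F}{2\chi}.$$

Apply Lemma 4.1 and (F1) to $E=\sum_a\zeta_a\Psi_re_a$. We obtain $\mathbb E\|E\|_F^2\le4m\|D\|_F^2/\chi$ and

$$(\mathbb E\|E\|^2)^{1/2}\le C_1\|D\|_F\Big(5\sqrt{\frac{m\log n}{\chi r}}+\frac{n\log n}{\chi}\Big).$$

These bounds imply (5) when $C_2$ is a large enough constant. ∎

*Proof of Lemma 2.2.* For $a\le b$ within a block, keep the symmetric entry $Q_{ab}$ independently with probability $\pi_{ab}=\min\{1,(w_a+w_b+1)/n\}$, and divide it by $\pi_{ab}$. The probabilities sum to $O(n+\|Q\|_F^2)$.

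Write $N=\sum_{a\le b}Y_{ab}$, with one centered term per entry. A nonzero term has norm at most $|Q_{ab}|/\pi_{ab}\le n|Q_{ab}|/(Q_{ab}^2+1)\le n/2$. The matrix $\sum\mathbb EY_{ab}^2$ is diagonal, and its $a$th entry is $\sum_bQ_{ab}^2(1/\pi_{ab}-1)\le n$.

For $|s|\le1/n$ we have $\mathbb Ee^{sY_{ab}}\preceq I+s^2\mathbb EY_{ab}^2$, and hence $\log\mathbb Ee^{sY_{ab}}\preceq s^2\mathbb EY_{ab}^2$. Applying (F2) to one term at a time proves (6). ∎

The next lemma explains why a backward error suffices. Although $Q_t$ contains the projections of $E_t'$ and $E_t''$, we never need their spectral norms.

**Lemma 4.2** *Let $Z$ and $E$ be pairs, let $\tilde Z\in\mathcal F$, and put $R=R(Z)$ and $Q=(\mathrm{Id}-2J)(R+(PE',-PE''))$. Then*

$$\langle JZ+Q-J\tilde Z,\,Z-\tilde Z\rangle=\|R\|_F^2+\langle(\mathrm{Id}+2J)E,R\rangle-\langle2E'+E'',S-\tilde S\rangle. \tag{13}$$

*Moreover, $Z+\frac12JQ+(E'+\frac12E'',0)\in\mathcal F$. In particular, $\hat Z\in\mathcal F$.*

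*Proof.* Let $\Delta=Z-\tilde Z$, so that $R=(P\Delta',\Delta''-P\Delta'')$. Then $\langle R,\Delta\rangle=\|R\|_F^2$ and $2\langle JR,\Delta\rangle=2\langle\Delta',\Delta''\rangle=\langle J\Delta,\Delta\rangle$. This proves (13) for $E=0$. The remaining terms are

$$\langle E'+2E'',P\Delta'\rangle-\langle2E'+E'',P\Delta''\rangle ,$$

and we substitute $P\Delta'=R'$ and $P\Delta''=\Delta''-R''$.

The pair in the second claim equals

$$(Z-R)+\tfrac12JR+\big((\mathrm{Id}-P)(E'+\tfrac12E''),\ P(E''+\tfrac12E')\big).$$

The first term lies in $\mathcal F$, and the other two lie in $\mathcal V^\perp\times\mathcal V$. The last claim follows by averaging (7). ∎

We next choose the point against which progress is measured.

**Lemma 4.3** *A well-scaled plane contains a pair $\tilde Z\succ0$ with $\operatorname{tr}\tilde Z\le12n$ and $\operatorname{gap}(\tilde Z)\ge(1-2\delta)n$ that has the following property. For every $Z\succeq0$ with $\operatorname{tr}Z\le\Theta$, the number*

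$$\Gamma(Z)=\langle J\tilde Z-g(Z),Z-\tilde Z\rangle+18\delta n$$

*is nonnegative and satisfies*

$$\langle J\tilde Z,Z\rangle+\langle\tilde Z,g(Z)\rangle\le\Gamma(Z)+4.1n. \tag{14}$$

*Proof.* The plane contains the positive definite pair $Z^c$. It therefore contains a central pair $Z^*\succ0$ with $X^*S^*=I$, that is, $JZ^*=(Z^*)^{-1}$ [14]. By (2) and (8),

$$\operatorname{tr}Z^*\le2\langle Z^*,JZ^c\rangle\le8n,\qquad\operatorname{tr}Z^c\le2\langle Z^c,JZ^c\rangle\le12n .$$

Put $\tilde Z=(1-2\delta)Z^*+2\delta Z^c$. Then $\tilde Z\succeq(1-2\delta)Z^*+\delta I$, and its gap lies between $(1-2\delta)n$ and $(1+4\delta)n$.

Let $Y=Z+\frac\delta4I$. Since $x+1/x\ge2$ for $x>0$, we have $\langle(Z^*)^{-1},Y\rangle+\langle Z^*,Y^{-1}\rangle\ge4n$. Using $\operatorname{tr}(Z^*)^{-1}=\operatorname{tr}Z^*\le8n$, we find

$$\langle J\tilde Z,Z\rangle+\langle\tilde Z,g(Z)\rangle\ge4(1-2\delta)n-2\delta n+\delta\operatorname{tr}Z .$$

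On the other hand,

$$\langle J\tilde Z,\tilde Z\rangle+\langle g(Z),Z\rangle\le2(1+4\delta)n+2n+\delta\operatorname{tr}Z .$$

The difference of the two left-hand sides is $\Gamma(Z)-18\delta n$, so $\Gamma(Z)\ge0$. The second inequality, together with $\delta\Theta=0.1n$, gives (14). ∎

## 5 Complexity

Fix a well-scaled plane and the pair $\tilde Z$ of Lemma 4.3. Define $\Phi(L)=\varphi(L)-\langle\tilde Z,L\rangle$ and $\lambda_+(L)=\max(0,\lambda_{\max}(L))$. Since $\varphi(L)\ge\Theta\lambda_+(L)$,

$$\Phi(L)\ge988n\,\lambda_+(L)\ge0,\qquad\Phi(L)\ge-\langle\tilde Z,L\rangle. \tag{15}$$

We also set

$$\tau=\eta T,\qquad\ell=\sum_j\alpha_j2^j=\frac q2+1,\qquad\hat L=\frac1\ell\sum_j\alpha_j\sum_{s=T-2^j+1}^TL_s,\qquad u_t=\sum_{j=0}^q2^{-j}\|Z_t-W_{t,j}\|_*^2 .$$

The number $u_t$ measures the movement of the iterates on all time scales. It bounds the sampling errors, and it also appears with a favorable sign in the change of $\Phi$.

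**Theorem 5.1** *Suppose that the plane is well scaled and that* **sparsify** *always receives valid numbers $w_a$. Then*

$$\mathbb E\Big[\frac\ell\tau\Phi(\hat L)+\frac1T\sum_{t<T}\Big(\Gamma(Z_t)+\frac{\|R_t\|_F^2}4+\frac{u_t}{8\eta\Theta}\Big)\Big]\le20\delta n. \tag{16}$$

*Proof.* We bound the estimation errors, then the change in one step, and finally sum over the steps.

*Errors.* The triangle inequality and $W_{t,-1}=Z_t$ give

$$\sum_j2^{-j}\|D_{t,j}\|_F^2\le3u_t. \tag{17}$$

By (5) and the choice $r_j=\kappa2^j$,

$$\mathbb E\|E_t\|_F^2\le\kappa\sum_j\mathbb E\|E_{t,j}\|_F^2\le3\,\mathbb Eu_t. \tag{18}$$

It follows from (7) that

$$\mathbb E\|Q_t\|_F^2\le18\,\mathbb E\|R_t\|_F^2+54\,\mathbb Eu_t. \tag{19}$$

The pair $Z_t$ may depend on $E_{t,j}$, but $W_{t,j-1}$ was fixed before $E_{t,j}$ was drawn. Hence $\langle2E_{t,j}'+E_{t,j}'',\,W_{t,j-1}''-\tilde S\rangle$ has mean zero. By (5), (17) and the Cauchy–Schwarz inequality,

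$$\begin{aligned}\mathbb E\langle2E_t'+E_t'',S_t-\tilde S\rangle&\le3\sum_j\mathbb E\big[\|E_{t,j}\|\,\|Z_t-W_{t,j-1}\|_*\big]\\&\le\frac3\kappa\sum_j\big(2^{-j}\mathbb E\|D_{t,j}\|_F^2\big)^{1/2}\big(2^{-j}\mathbb E\|Z_t-W_{t,j-1}\|_*^2\big)^{1/2}\le6\,\mathbb Eu_t .\end{aligned}$$

Also, $|\langle(\mathrm{Id}+2J)E_t,R_t\rangle|\le\frac12\|R_t\|_F^2+\frac92\|E_t\|_F^2$. Write $F_t=JZ_t+Q_t+N_t-g(Z_t)$. Since $N_t$ is conditionally centered, (13) and (18) yield

$$\mathbb E\langle F_t,Z_t-\tilde Z\rangle\ge\mathbb E\big[\Gamma(Z_t)+\tfrac12\|R_t\|_F^2-20u_t\big]-18\delta n. \tag{20}$$

*One step.* Expand $\Phi$ about $M_t$, where its gradient is $Z_t-\tilde Z$. Since $L_{t+1}-H_t=-\eta F_t$,

$$\Phi(L_{t+1})-\sum_j\alpha_j\Phi(L_{t,j})=-\eta\langle F_t,Z_t-\tilde Z\rangle+\beta(L_{t+1},M_t)-\sum_j\alpha_j\beta(L_{t,j},M_t). \tag{21}$$

By (F4), the last sum is at least $u_t/(4\Theta)$. For the middle term, note that

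$$L_{t+1}-M_t=-\eta\big(J(Z_t-W_{t,0})+Q_t-g(Z_t)\big)-\eta N_t .$$

By (6) and Jensen's inequality, adding $-\eta N_t$ raises the conditional expectation of $\varphi$ by at most $\Theta\eta^2n$. Since $\|g(Z_t)\|\le5/\delta$, (F4) and (19) give

$$\mathbb E\,\beta(L_{t+1},M_t)\le\tfrac32\Theta\eta^2\,\mathbb E\big[55u_t+18\|R_t\|_F^2+25\delta^{-2}\big]+\Theta\eta^2n .$$

Substitute this bound and (20) in (21), and use $\eta\Theta=\delta^3/40$. The result is

$$\mathbb E\Big[\Phi(L_{t+1})-\sum_j\alpha_j\Phi(L_{t,j})\Big]\le19\eta\delta n-\mathbb E\Big[\eta\Gamma(Z_t)+\frac\eta4\|R_t\|_F^2+\frac{u_t}{8\Theta}\Big]. \tag{22}$$

*Summation.* For any convex function $f$, the definition of $L_{t,j}$ implies

$$\sum_{t<T}f(L_{t,j})\le2^jf(0)+\sum_{s=1}^{T-2^j}f(L_s).$$

Since $\hat L$ is a convex combination of the $L_s$, it follows that

$$\sum_{t<T}\Big[f(L_{t+1})-\sum_j\alpha_jf(L_{t,j})\Big]\ge\ell\big(f(\hat L)-f(0)\big), \tag{23}$$

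with equality for linear $f$. Sum (22), apply (23) with $f=\Phi$, and divide by $\tau$. For large $C_0$ we have $\ell\Phi(0)/\tau=\ell\Theta\log(1+2n)/\tau\le\delta n$, and (16) follows. ∎

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, the output of* **improve** *satisfies (4) with probability at least $0.8$.*

*Proof.* We first show that three events are likely. All terms in (16) are nonnegative. By Markov's inequality, with probability at least $0.9$,

$$\frac\ell\tau\Phi(\hat L)+\frac1T\sum_t\Gamma(Z_t)\le200\delta n. \tag{24}$$

Iterating (6) with $s=\pm\eta$ gives $\mathbb E\operatorname{tr}e^{\pm\tau\bar N}\le2ne^{\tau\eta n}$. Since $\eta n\le\delta/16$, for large $C_0$ we have

$$\Pr\{\|\bar N\|>\delta/8\}\le4ne^{-\tau\delta/16}\le0.05 .$$

At level $j$, the successive draws of $E_{t,j}$ are martingale differences, and each is used for $d_j\le2^j$ steps. By (F3) and (5), their mean $\bar E_j$ satisfies

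$$\mathbb E\|\bar E_j\|^2\le\frac{C_1\log n}{\kappa^2T^2}\sum_t2^{-j}\,\mathbb E\|D_{t,j}\|_F^2 .$$

From (16) we have $\mathbb E\bar u\le n$. By (17), therefore, $\mathbb E\|\bar E\|^2\le3C_1n\log n/(\kappa T)$. Thus $\Pr\{\|\bar E\|>\delta/8\}\le0.05$ for large $C_0$.

Assume now that (24) holds and that $\|\bar N\|,\|\bar E\|\le\delta/8$. The linear case of (23) says that $\bar F=-\ell\hat L/\tau$. Writing $\bar g$ for the mean of $g(Z_t)$, we obtain

$$2\hat Z=\bar Z+J\Big(\bar g-\frac\ell\tau\hat L-\bar N\Big)+(2\bar E'+\bar E'',0). \tag{25}$$

By (15) and (24), $\ell\hat L/\tau\preceq\frac\delta4I$. Put $Y=\bar Z+\frac\delta4I$. Operator convexity of the inverse gives $\bar g\succeq Y^{-1}+\delta I$. Hence

$$2\hat Z\succeq\bar Z+JY^{-1}+\big(1-\tfrac14-\tfrac18-\tfrac38\big)\delta I=Y+JY^{-1}\succ0 .$$

Using operator convexity once more,

$$\hat S^{-1}\preceq\Big(\frac{Y''+(Y')^{-1}}2\Big)^{-1}\preceq\frac{(Y'')^{-1}+Y'}2\preceq\hat X .$$

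For the gap, take the inner product of (25) with $J\tilde Z$. By (14), (15), (24) and $\operatorname{tr}\tilde Z\le12n$,

$$2\langle J\tilde Z,\hat Z\rangle\le4.1n+200\delta n+6\delta n\le4.2n .$$

Since $\hat Z\in\mathcal F$, (2) gives $\operatorname{gap}(\hat Z)\le2.1n-(1-2\delta)n\le2n$. ∎

We can now prove the main result.

**Theorem 5.3** *Let Assumption 1 hold, let $\epsilon\in(0,1)$, and put $K=\lceil\log_2(1/\epsilon)\rceil$. With probability one, the algorithm returns $X,S\succ0$ and $y$ that satisfy (3) with $\nu=2^{-K}\le\epsilon$, together with $\langle X,S\rangle\le2n\xi^2\epsilon$. In the model of Section 1, the expected number of operations is*

$$\tilde O\big((mn^\omega+m^{\omega-1}n^2+n^{\omega+1}+m^2n)\,K\big).$$

*This is $\tilde O(n^{\omega+1}K)$ if $m=O(n)$, and $\tilde O(\mathcal CK)$ if $m^{3-\omega}\le n\le m$.*

*Proof.* Theorem 3.1 gives the properties of $(X,S)$, and $y$ is recovered from one least-squares problem. It remains to implement **improve** and bound its cost.

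*Row norms.* At the start of a call, draw $O(\log n)$ independent random sign vectors $z\in\mathbb R^{2n}$ for each step $t$. Multiply every $B_i$ by both halves of all these vectors. There are $\tilde O(n)$ vectors, so this costs $\tilde O(mn^\omega)$.

At step $t$, each product $Q_tz$ then costs $O(mn+n^2)$. The vectors reserved for this step are independent of $Q_t$. Let $w_a$ be twice the mean of $(Q_tz)_a^2$ over them. With $k$ sign vectors, that mean is within a factor $1\pm\frac12$ of the squared row norm, except with probability $2e^{-\Omega(k)}$ [1]. With a suitable constant in $O(\log n)$, all the $w_a$ in the call are therefore valid with probability at least $0.95$.

For the analysis, consider an idealized call that replaces any invalid $w_a$ by the true squared row norm at no cost. Theorems 5.1 and 5.2 apply to it, and it agrees with the actual call with probability at least $0.95$.

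*Work.* The expected cost of the idealized call has four parts.

- The preprocessing for the $q+1$ levels, and the final computation of $\bar Q$ and $\bar E$, cost $\tilde O(\mathcal C)$.
- The averages, exponentials, inverses and row-norm estimates cost $\tilde O(n^\omega+mn)$ per step, or $\tilde O(n^{\omega+1}+mn^2)$ in all.
- Level $j$ makes $O(T/2^j)$ calls to **estimate**$_{r_j}$. By Lemma 2.1, all levels together cost $\tilde O(n^{\omega+1}+mn(m+n))$.
- One entry of $Q_t$ costs $O(m)$. By (16) and (19), $\sum_t\mathbb E\|Q_t\|_F^2=O(nT)$. By Lemma 2.2, all calls to **sparsify** cost $\tilde O(mn^2+n^3)$.

The sum is $\tilde O(\mathcal C+n^{\omega+1}+m^2n)$. We abandon any call that exceeds ten times this bound. An actual call then passes (4) with probability at least $0.8-0.05-0.1>\frac12$. The test costs $\tilde O(n^\omega)$, and each outer iteration needs fewer than two calls in expectation. ∎

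## 6 Final Comments

For $m=\Theta(n)$, reuse of factors brings the expected cost of a digit to within logarithmic factors of $\mathcal C$. For comparison, the cutting-plane bound [11] is $\tilde O(m(mn^2+m^2+n^\omega))$, which is $\tilde O(n^4)$ in this range. Huang, Jiang, Song, Tao and Zhang [9] obtain $\tilde O(m^\omega+m^{9/4})$ in the different range $m=\Omega(n^2)$. Song and Zhang [18] accelerate SDP with a matrix version of the Lee–Sidford barrier. Our method is independent of the preprints [18, 25], and we do not attempt a comparison of exponents with them.

Several ingredients come from earlier work:

- The division into a main loop and **improve** follows Wright and Zhang [21]. The comparison with $(1-\nu)Z^\circ+\nu Z^0$ is standard for infeasible methods [23].
- Xiong and Freund [22] study first-order methods after rescaling at the central path. The linear programming algorithm of [24] combines a matrix inversion with coordinate mirror descent.
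- The inner step is a form of mirror-prox [15] with matrix multiplicative weights [5]. The averages on dyadic time scales are adapted from Karmarkar, O'Carroll and Sidford [13]. Averaging in the dual space for variance reduction appears in [3].
- Entry sampling is used in [2, 6]. Lemma 4.1 is in the spirit of the reweighting of high-leverage rows in [7].

The part specific to SDP is the combination of Lemmas 2.1 and 4.2. In linear programming, a scaled iterate has small $\ell_1$ norm and can be sampled directly. A matrix of small trace can instead have large eigenvalues with dense eigenvectors. The backward error estimate, together with the damping term $\|R\|_F^2$ in (13), overcomes this difficulty.

The constants in our analysis are very large, and we report no numerical results. We have not removed the term $m^2n$, which matters for large $m$. Nor have we removed the term $n^{\omega+1}$, which matters for small $m$ and prevents any gain from fast rectangular multiplication when $m=n$.
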